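\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LL}{\mathbb{L}_X}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}

\title{The American Put with a Last Exit Time: A Short Proof of the Free-Boundary Characterisation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a finite-horizon American put on a geometric Brownian motion, cancelled when the price leaves $[L,\infty)$ for the last time, where $L$ is below the strike. Wu and Li obtained an early-exercise-premium representation of its value and characterised its exercise boundary by an integral equation with local time terms. They assume $r<\sigma^2/2$ and, in the harder of two cases, a sign condition that is checked numerically. We give a short proof of their theorem for every interest rate $r>0$ and volatility $\sigma>0$, without either assumption. The boundary is monotone because the ratio of the value function to the Az\'ema supermartingale is monotone in time. The representation is read off from the Doob--Meyer decomposition, with no use of smooth fit or of local time on a curved boundary. Uniqueness holds among continuous non-decreasing curves not exceeding the strike.

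\medskip
\noindent\textbf{Classifications:} 60G40, 91G20, 35R35
\end{abstract}

\section{Introduction}
An option that is cancelled at a last exit time leads to a stopping problem whose gain depends on time, has a concave kink, and is discontinuous at maturity. Wu and Li \cite{WL} solved this problem for the American put by a free-boundary analysis, under restrictions on the parameters. We prove their main theorem by a shorter route, on which the restrictions do not arise.

\medskip
\noindent\textbf{The problem.}
Fix $r,\sigma,T>0$ and $0<L<K$. Let $W$ be a Brownian motion with augmented filtration $(\cF_t)$, and let
\[
dX_t=rX_t\,dt+\sigma X_t\,dW_t,\qquad X_0=x>0 .
\]
With $\theta=\sup\{t\le T:X_t\ge L\}$ and $\sup\emptyset=0$, the price of the option is the supremum of
\begin{equation}\label{orig}
\E\big[e^{-r\tau}(K-X_\tau)^+I\{\tau<\theta\}\big]
\end{equation}
over stopping times $\tau\le T$.

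\medskip
\noindent\textbf{Reformulation.}
Conditioning on $\cF_\tau$ turns \eqref{orig} into a Markovian problem with gain
\[
G(t,x)=(K-x)^+Z(t,x),\qquad Z(t,x)=\PP_x\Big(\max_{u\le T-t}X_u\ge L\Big).
\]
Indeed, the strong Markov property gives $\PP(\theta>\tau\mid\cF_\tau)=Z(\tau,X_\tau)$ on $\{\tau<T\}$. As in \cite{WL}, we keep the value $Z(T,x)=I\{x\ge L\}$ at maturity. This does not affect the supremum, because $G(t,X_t)$ is almost surely continuous on $[0,T]$. We write $V$ for the value function.

\medskip
\noindent\textbf{Analytical contributions.}
The proof differs from that of \cite{WL} in three places.
\begin{enumerate}
\item Wu and Li show that $V-G$ decreases in time, and impose a sign condition for this purpose \cite[Assumption 2.27]{WL}. We show instead that $V/Z$ decreases in time. This takes one application of the product rule and needs no condition.
\item They prove smooth fit away from $L$, estimate the slope at $L$, and verify the hypotheses of a change-of-variable formula on the free boundary. We observe that the compensator of $V$ is dominated by that of $G$, so it cannot charge the free boundary away from $L$. Only horizontal lines are then left to consider.
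\item In the uniqueness proof we apply no change-of-variable formula to a candidate value function, and so need no information on its derivatives. Optional stopping is enough.
\end{enumerate}

\medskip
\noindent\textbf{Main results.}
Let $B$ be the exercise boundary of the standard American put with the same data. Theorem \ref{main} gives the following for all parameters as above.
\begin{enumerate}
\item It is optimal to stop when $X$ is at or below a continuous non-decreasing curve $b$. This curve equals $B$ from the first time at which $B\ge L$.
\item The value $V$ has an early-exercise-premium representation with local time terms at $L$.
\item The curve $b$ is the only continuous non-decreasing solution, with values in $(0,K]$, of the resulting integral equation.
\end{enumerate}
This contains \cite[Theorem 2.46]{WL}, with Assumptions 2.2 and 2.27 of that paper removed. The integral equation involves the slope $V_x(\cdot,L+)$. In the statement of \cite{WL} this is the slope of the true value function, whereas their uniqueness proof treats it as an unknown lying between two bounds. We prove uniqueness under both readings.

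\medskip
\noindent\textbf{Related work.}
The only earlier proof known to us is that of \cite{WL}; perpetual versions of the problem are treated, for example, in \cite{PSt}. We quote no result of \cite{WL}, but Lemma \ref{ratio} reworks the likelihood-ratio argument of their Lemma A.1, and Lemmas \ref{barrier} and \ref{lower} follow their description of the stopping set. Dividing by $Z$ is Doob's $h$-transform, which produces a drift that is monotone in time. Milazzo \cite{Mi} derives monotone boundaries from monotone drifts in a setting without our kink at $L$. The continuity of $b$ is obtained by the test-function method of De Angelis \cite{DA}, in a form that needs no H\"older estimate.

The domination of the compensator of a Snell envelope is known in general \cite{Ja,EK,JN}, and we include the few lines needed here. Semimartingale derivations of the premium formula for other American options appear in \cite{Ru,Ba}. The stopping times in our uniqueness proof are those of Peskir \cite{Pe}. The steps that we believe to be new are the time monotonicity of $V/Z$ (Proposition \ref{key}), together with the spatial monotonicity on which it rests, and the last step of the uniqueness proof.

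\medskip
\noindent\textbf{Organisation.}
Section \ref{sZ} records properties of $Z$, and Section \ref{sF} lists the standard tools. Section \ref{sD} determines the stopping set. Section \ref{sR} states and proves the main theorem. Two elementary lemmas are proved in Appendix \ref{app}.

\section{The Optimal Stopping Problem}
We write $X^x_u=xe^{(r-\sigma^2/2)u+\sigma W_u}$, or simply $X_u$ under $\PP_x$. A path started at $(t,x)$ is $u\mapsto(t+u,X^x_u)$. Put
\[
\LL=rx\,\partial_x+\tfrac12\sigma^2x^2\partial_{xx},\qquad \cA=\partial_t+\LL-r .
\]
The letter $C$ denotes constants that depend only on $r,\sigma,T,L,K$.

\subsection{The Az\'ema Supermartingale}\label{sZ}
The function $Z$ is non-increasing in $t$, non-decreasing in $x$, positive for $t<T$, and equal to $1$ for $x\ge L$. For $x<L$ and $t<T$, the law of the maximum of a Brownian motion with drift gives
\[
Z(t,x)=\Phi(d_+)+(L/x)^{\alpha}\Phi(d_-),\qquad
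d_\pm=\frac{\log(x/L)\pm(r-\sigma^2/2)(T-t)}{\sigma\sqrt{T-t}},\qquad \alpha=\frac{2r}{\sigma^2}-1,
\]
where $\Phi$ is the standard normal distribution function. Thus $Z$ and $G$ are continuous except at $(T,L)$. On $\{t<T,\ x\le L\}$ the function $Z$ is smooth up to the line $x=L$, it solves $Z_t+\LL Z=0$, and
\begin{equation}\label{Zx}
0\le xZ_x=\frac{2\Phi'(d_+)}{\sigma\sqrt{T-t}}-\alpha(L/x)^\alpha\Phi(d_-)\le\frac{C}{\sqrt{T-t}} .
\end{equation}
The last bound uses $(L/x)^\alpha\Phi(d_-)\le Z\le1$.

\begin{Lemma}\label{ratio}
(i) For $x<L$, the map $t\mapsto(Z_x/Z)(t,x)$ is non-decreasing on $[0,T)$.

(ii) For $t<T$, the function $G(t,\cdot)$ has a unique maximiser $x^*(t)\in(0,L]$ and is non-increasing on $[x^*(t),\infty)$. The map $x^*$ is continuous on $[0,T)$.
\end{Lemma}
\begin{proof}
See Appendix \ref{appZ}.
\end{proof}

\subsection{The Free-boundary Problem}\label{sF}
The value function, the continuation set and the stopping set are
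\begin{gather*}
V(t,x)=\sup_{\tau\le T-t}\E_x\big[e^{-r\tau}G(t+\tau,X_\tau)\big],\\
\cC=\{V>G\},\qquad\cD=\{V=G\}\supset\{T\}\times(0,\infty).
\end{gather*}
For a path started at $(t,x)$, let $\tau_\cD$ be the first entry time into $\cD$, and put
\[
R_u=e^{-ru}G(t+u,X_u),\qquad Y_u=e^{-ru}V(t+u,X_u),\qquad 0\le u\le T-t .
\]

\begin{Lemma}\label{basic}
The function $V$ is continuous except at $(T,L)$, and $0<V\le K$ for $t<T$. Moreover, $V$ is non-increasing in $t$, and $V(t,x)+x$ is non-decreasing in $x$.
\end{Lemma}
\begin{proof}
See Appendix \ref{appV}.
\end{proof}

A path started before time $T$ almost surely avoids $(T,L)$. We may therefore delete this point and regard $G$ and $V$ as bounded continuous functions. Besides the Doob--Meyer decomposition, we use three standard facts.

\medskip
\noindent(F1) \emph{Optimal stopping} \cite[Sections 2.2 and 7.1]{PS}. The process $Y$ is a supermartingale, and $Y_{\cdot\wedge\tau_\cD}$ is a martingale. In the open set $\cC$, the function $V$ is $C^{1,2}$ and $\cA V=0$.

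\medskip
\noindent(F2) \emph{The standard put} \cite[Section 25.2]{PS}. Let $V^A$ be the value function for the gain $(K-x)^+$. There is a continuous non-decreasing $B:[0,T)\to(0,K)$ with $B(T-)=K$ such that, for $t<T$, we have $V^A(t,x)=(K-x)^+$ exactly when $x\le B(t)$. It is optimal to stop on first entering this set, or at maturity if it is never entered.

\medskip
\noindent(F3) \emph{The It\^o--Tanaka formula} (the case of constant curves in \cite{Pe2}). Suppose that $F$ is continuous, and is $C^{1,2}$ up to the boundary on each strip cut out by finitely many lines $x=\ell_i$. Then
\[
d\big(e^{-ru}F\big)=e^{-ru}\Big(\cA F\,du+\sigma X_uF_x\,dW_u+\tfrac12\sum_i\big(F_x(t+u,\ell_i+)-F_x(t+u,\ell_i-)\big)\,dl^{\ell_i}_u\Big)
\]
along $(t+u,X_u)$. The local time $l^\ell$ of $X$ grows only on $\{X=\ell\}$, and
\begin{equation}\label{lt}
d\,\E_x\big[l^\ell_u\big]=\frac{\sigma\ell}{\sqrt u}\,\Phi'\Big(\frac{\log(\ell/x)-(r-\sigma^2/2)u}{\sigma\sqrt u}\Big)du .
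\end{equation}

To apply (F3) to the gain, set
\begin{align*}
f&=-\cA G=\big(rKZ+\sigma^2x^2Z_x\big)I\{x<L\}+rK\,I\{L<x<K\},\\
\kappa(t)&=G_x(t,L-)-G_x(t,L+)=G_x(t,L-)+1=(K-L)Z_x(t,L-).
\end{align*}
Then
\begin{equation}\label{dec}
R_u=R_0+M_u-A_u+\frac12\int_0^ue^{-rv}dl^K_v,\qquad
A_u=\int_0^ue^{-rv}\Big(f(t+v,X_v)\,dv+\tfrac12\kappa(t+v)\,dl^L_v\Big).
\end{equation}
By \eqref{Zx}, both $f$ and $\kappa$ lie between $0$ and $C(T-t)^{-1/2}$. Hence $A$ is non-decreasing, and $\E_xA_{T-t}\le C$ by \eqref{lt}. The local martingale $M$ is dominated by the integrable variable $K+A_{T-t}+l^K_{T-t}$. So \eqref{dec} holds on all of $[0,T-t]$, with $M$ a martingale.

\subsection{The Continuation and Stopping Sets}\label{sD}
Let $t_*=\inf\{t:B(t)\ge L\}$. Since $L<K$, we have $t_*<T$.

\begin{Lemma}\label{barrier}
Let $\gamma:[t_0,T)\to(0,K)$ be continuous, with graph in $\cD$. Then $(t,x)\in\cD$ whenever $t_0\le t<T$ and $x\le\gamma(t)$.
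\end{Lemma}
\begin{proof}
A path started at such a point stays below $\gamma$ before $\tau_\cD$, so $l^K_{\tau_\cD}=0$. By (F1) and \eqref{dec}, $V(t,x)=\E_xR_{\tau_\cD}\le G(t,x)$.
\end{proof}

\begin{Lemma}\label{lower}
(i) For $t\in[t_*,T)$, we have $(t,x)\in\cD$ if and only if $x\le B(t)$.

(ii) For $t<T$ and $x\le x^*(t)$, we have $(t,x)\in\cD$.
\end{Lemma}
\begin{proof}
(i) Clearly $V\le V^A$. For $t\ge t_*$ and $x\ge B(t)$, the optimal rule for $V^A$ stops in $[L,\infty)$, where the two gains agree. So $V=V^A$ at these points. Therefore the graph of $B$ over $[t_*,T)$ lies in $\cD$, and the points above it lie in $\cC$. Now apply Lemma \ref{barrier}.

(ii) Since $G$ is non-increasing in time,
\begin{equation}\label{top}
V(t,y)\le G(t,x^*(t))\qquad\text{for all }y>0 .
\end{equation}
So the graph of $x^*$ lies in $\cD$, and Lemma \ref{barrier} applies again.
\end{proof}

\begin{Lemma}\label{slope}
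In $\cC$ we have $-1\le V_x\le0$.
\end{Lemma}
\begin{proof}
The lower bound follows from Lemma \ref{basic}. For the upper bound, by Lemma \ref{lower}(ii), it suffices to show that $V(t,x)\ge V(t,y)$ when $x^*(t)<x<y$.

Let $\tau$ be the entry time into $\cD$ from $(t,y)$. Let $\eta$ be the first time at which $X^x_u=x^*(t+u)$, capped at $T-t$, and put $\zeta=\tau\wedge\eta$. We claim that
\[
G(t+\zeta,X^x_\zeta)\ge V(t+\zeta,X^y_\zeta).
\]
If $\eta<\tau$, this is \eqref{top}. If $\tau\le\eta$, the right side equals $G(t+\tau,X^y_\tau)$. In that case the claim follows from $x^*\le X^x<X^y$ and Lemma \ref{ratio}(ii), using path continuity when $\tau=T-t$. Discount and take expectations. The left side gives at most $V(t,x)$, and the right side gives $V(t,y)$ by (F1).
\end{proof}

The next result takes the place of the sign condition of \cite{WL}.

\begin{Proposition}\label{key}
The ratio $Q=V/Z$ is non-increasing in $t\in[0,T)$.
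\end{Proposition}
\begin{proof}
Fix $h\in(0,T)$. For $t\in[h,T)$, put $\tilde Z(t,x)=Z(t-h,x)$ and $F=Q\tilde Z$. We must show that
\begin{equation}\label{goal}
F(t,x)\le V(t-h,x).
\end{equation}
On $\cD$ we have $F(t,x)=G(t-h,x)$, and for $x\ge L$ we have $F(t,x)=V(t,x)$. So \eqref{goal} holds outside the open set $O=\cC\cap\{x<L\}$.

In $O$, both $Z$ and $\tilde Z$ are annihilated by $\partial_t+\LL$. The product rule applied to $\cA(QZ)=0$ gives $\cA Q=-\sigma^2x^2Q_xZ_x/Z$, and therefore
\[
\cA F=\sigma^2x^2\,\tilde Z\,Q_x\Big(\frac{\tilde Z_x}{\tilde Z}-\frac{Z_x}{Z}\Big).
\]
Here $Q_x\le0$, because $V_x\le0\le Z_x$. The bracket is non-positive by Lemma \ref{ratio}(i). Hence $\cA F\ge0$ in $O$.

By Lemma \ref{lower}, $O$ lies in the compact set $\{t\le t_*,\ x^*(t)\le x\le L\}$, so $F$ is bounded there. Let $\zeta$ be the exit time from $O$. It\^o's formula, \eqref{goal} at the exit point, and (F1) give
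\[
F(t,x)\le\E_x\big[e^{-r\zeta}F(t+\zeta,X_\zeta)\big]\le\E_x\big[e^{-r\zeta}V(t-h+\zeta,X_\zeta)\big]\le V(t-h,x).\qedhere
\]
\end{proof}

\begin{Proposition}\label{shape}
There is a continuous non-decreasing $b:[0,T)\to(0,K)$ such that, for $t<T$, we have $(t,x)\in\cD$ if and only if $x\le b(t)$. Moreover, $b\ge x^*$ on $[0,T)$ and $b=B$ on $[t_*,T)$.
\end{Proposition}
\begin{proof}
For $t<T$ we have $Q\ge(K-x)^+$, with equality exactly on $\cD$. Let $(t,x)\in\cD$ with $t<T$. Then $x<K$ because $V>0$, and $[t,T)\times\{x\}\subset\cD$ by Proposition \ref{key}. Lemma \ref{barrier} gives $[t,T)\times(0,x]\subset\cD$. Since $\cD$ is closed, it is the region below a non-decreasing right-continuous function $b<K$. The comparisons with $x^*$ and $B$ are Lemma \ref{lower}.

It remains to exclude a jump $b(t_0-)<b(t_0)$ at some $t_0\in(0,t_*]$. Note that $b(t_0)\le b(t_*)=L$. Take a smooth $\psi\ge0$, not identically zero, with compact support in $(b(t_0-),b(t_0))$. On its support, $w=V-G$ satisfies $\cA w=f$ for $t<t_0$, and $w(t,\cdot)\to0$ uniformly as $t\uparrow t_0$. With $\LL^*$ the formal adjoint of $\LL$, we get
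\[
\frac{d}{dt}\int w\psi\,dx=\int f\psi\,dx-\int w\,(\LL^*\psi-r\psi)\,dx\ \longrightarrow\ \int f(t_0,x)\psi(x)\,dx>0 .
\]
So $\int w\psi\,dx$ increases strictly to $0$ as $t\uparrow t_0$. This contradicts $w\ge0$.
\end{proof}

Let $t_b=\inf\{t:b(t)\ge L\}$, so that $t_b\le t_*$. The right derivative
\[
q_V(t):=V_x(t,L+)
\]
exists and lies in $[-1,0]$ for every $t<T$. This is clear if $b(t)\ne L$. If $b(t)=L$, then $\LL V=rV-V_t\ge0$ for $x>L$, which says that $x^{2r/\sigma^2}V_x(t,x)$ is non-decreasing there. Hence $V_x(t,\ell)$ converges as $\ell\downarrow L$. The limit lies in $[-1,0]$ by Lemma \ref{slope}, and it is the right derivative by the mean value theorem.

\subsection{The Optimal Stopping Rule}\label{sR}
For a continuous $c:[0,T)\to(0,K]$ and a Borel function $q$, define
\begin{align*}
k^{c,q}(s)&=\kappa(s)\,I\{c(s)>L\}+\big(G_x(s,L-)-q(s)\big)I\{c(s)=L\},\\
A^{c,q}_u&=\int_0^ue^{-rv}\Big(f(t+v,X_v)I\{X_v<c(t+v)\}\,dv+\tfrac12k^{c,q}(t+v)\,dl^L_v\Big),\\
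U^{c,q}(t,x)&=\E_x\big[e^{-r(T-t)}G(T,X_{T-t})+A^{c,q}_{T-t}\big].
\end{align*}
We abbreviate $A^{b,q_V}$ to $A^b$. The integral equation of \cite{WL} is the case $q=q_V$ of
\begin{equation}\label{IE}
G(t,c(t))=U^{c,q}(t,c(t)),\qquad 0\le t<T .
\end{equation}

\begin{Theorem}\label{main}
Let $r,\sigma,T>0$ and $0<L<K$. The optimal stopping boundary $b$ is continuous and non-decreasing, and $b(T-)=K$. For all $(t,x)\in[0,T]\times(0,\infty)$ we have $V=U^{b,q_V}$, that is,
\begin{align}
V(t,x)={}&\E_x\Big[e^{-r(T-t)}G(T,X_{T-t})+rK\int_0^{T-t}e^{-ru}I\{L<X_u<b(t+u)\}\,du\Big]\nonumber\\
&+\E_x\int_0^{T-t}e^{-ru}\big(rKZ+\sigma^2X_u^2Z_x\big)(t+u,X_u)\,I\{X_u<b(t+u)\wedge L\}\,du\nonumber\\
&+\frac12\int_0^{T-t}e^{-ru}I\{b(t+u)>L\}(K-L)Z_x(t+u,L-)\,d\,\E_x\big[l^L_u\big]\nonumber\\
&-\frac12\int_0^{T-t}e^{-ru}I\{b(t+u)=L\}\big(V_x(t+u,L+)-G_x(t+u,L-)\big)\,d\,\E_x\big[l^L_u\big].\label{EEP}
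\end{align}
Among continuous non-decreasing functions $c:[0,T)\to(0,K]$, the boundary $b$ is the unique solution of \eqref{IE} with $q=q_V$. In addition:

(i) If $B(0)>L$, then $b=B$. In \eqref{EEP} the last line vanishes, $b\wedge L=L$ and $I\{b>L\}=1$. Among continuous functions $c:[0,T)\to[L,K]$, the boundary $b$ is the unique solution of the correspondingly reduced equation
\begin{align}
K-c(t)=\E_{c(t)}\Big[&e^{-r(T-t)}G(T,X_{T-t})+\int_0^{T-t}e^{-ru}f(t+u,X_u)I\{X_u<c(t+u)\}\,du\nonumber\\
&+\frac12\int_0^{T-t}e^{-ru}(K-L)Z_x(t+u,L-)\,dl^L_u\Big].\label{IE1}
\end{align}

(ii) If $B(0)\le L$, then $b\ge x^*$ on $[0,t_b]$, $b=L$ on $[t_b,t_*]$, and $b=B$ on $[t_*,T)$.

(iii) In either case the slope may be treated as a second unknown. The pair $(c,q)=(b,q_V)$ satisfies
\begin{equation}\label{adm}
-1\le q(s)\le G_x(s,L-)\qquad\text{for almost every $s$ with $c(s)=L$}.
\end{equation}
If a continuous $c:[0,T)\to(0,K]$ and a Borel function $q$ satisfy \eqref{IE} and \eqref{adm}, then $c=b$, and $q=q_V$ almost everywhere on $\{b=L\}$.
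\end{Theorem}

The assertions about the shape of $b$ follow from Proposition \ref{shape} and (F2). For the rest we need one computation, which will be used twice. For $\ell\ge L$, put
\[
m_\ell(t)=V(t,\ell)-(K-L),\qquad\Psi^\ell(t,x)=G(t,x\wedge L)+V(t,x\vee\ell)-(K-L).
\]
At any time $t$ with $b(t)=L$, we have $m_L(t)=0$ and $\Psi^L(t,\cdot)=V(t,\cdot)$.

\begin{Lemma}\label{glue}
Let $\delta>0$, $t+\delta<T$, $\ell\ge L$ and $\ell>b(t+\delta)$. Then, with the integrands evaluated at $(t+u,X_u)$,
\begin{align*}
\Psi^\ell(t,x)={}&\E_x\big[e^{-r\delta}\Psi^\ell(t+\delta,X_\delta)\big]+\frac12\,\E_x\int_0^\delta e^{-ru}\big(G_x(t+u,L-)\,dl^L_u-V_x(t+u,\ell)\,dl^\ell_u\big)\\
&+\E_x\int_0^\delta e^{-ru}\Big(f\,I\{X_u<L\}+r(K-L)I\{L<X_u<\ell\}+(rm_\ell-m_\ell')I\{X_u<\ell\}\Big)du .
\end{align*}
\end{Lemma}
\begin{proof}
The function $\Psi^\ell$ equals $G+m_\ell$ for $x\le L$, equals $K-L+m_\ell$ for $L\le x\le\ell$, and equals $V$ for $x\ge\ell$. Since $[t,t+\delta]\times[\ell,\infty)\subset\cC$, (F3) applies. The stochastic integral is a martingale by \eqref{Zx} and Lemma \ref{slope}.
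\end{proof}

\begin{proof}[Proof of the representation \eqref{EEP}]
Fix $(t,x)$ with $t<T$. Let $\Lambda$ be the continuous non-decreasing process with $\Lambda_0=0$ for which $Y+\Lambda$ is a martingale. We must show that $\E_x\Lambda_{T-t}=\E_xA^b_{T-t}$.

\emph{Step 1: $d\Lambda\le dA$.} Let $h\le T-t$ and $\tau=\tau_\cD\wedge h$. By \eqref{dec}, $R+A$ is a submartingale. So on $\{\tau<h\}$,
\[
Y_\tau=R_\tau\le\E_x[R_h+A_h-A_\tau\mid\cF_\tau]\le\E_x[Y_h+A_h\mid\cF_\tau].
\]
The inequality between the two ends is trivial on $\{\tau=h\}$. Hence $Y_0=\E_xY_\tau\le\E_x[Y_h+A_h]$. By the Markov property, $Y+A$ is a submartingale, so $A-\Lambda$ is non-decreasing.

\emph{Step 2: the times at which $b\ne L$.} Apply (F1) from each rational time until the next entry into $\cD$. This shows that $d\Lambda=0$ on $\{X_u>b(t+u)\}$. On the open set of times $\{X_u<b(t+u)\}$, we have $Y=R$ and $l^K$ does not grow. Uniqueness of the semimartingale decomposition gives $d\Lambda=dA$ there.

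The set $\{X_u=b(t+u)\ne L\}$ almost surely has zero Lebesgue measure, and it is not charged by $l^L$. So it is not charged by $A$, nor by $\Lambda$, in view of Step 1. Consequently
\[
d\Lambda_u=I\{X_u<b(t+u)\}\,dA_u=dA^b_u\qquad\text{outside the interval }J=\{u\ge0:b(t+u)=L\}.
\]

\emph{Step 3: the interval $J$.} Neither measure has atoms, so we may assume that $J$ has positive length. By the Markov property at its left endpoint, it suffices to treat $J=[0,\delta]$. Let $\ell\downarrow L$ in Lemma \ref{glue}. On $[t,t+\delta]$ we have $\Psi^\ell\to V$ boundedly and $m_\ell\to0$ uniformly. Since $m_\ell$ is non-increasing,
\[
\int_t^{t+\delta}|m_\ell'(s)|\,ds=m_\ell(t)-m_\ell(t+\delta)\to0 .
\]
Also $V_x(\cdot,\ell)\to q_V$ boundedly, while the density in \eqref{lt} converges and is $O(u^{-1/2})$. The limit of the identity is $Y_0=\E_x[Y_\delta+A^b_\delta]$, that is, $\E_x\Lambda_\delta=\E_xA^b_\delta$. This proves \eqref{EEP}.

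Taking $x=b(t)$ in \eqref{EEP} gives \eqref{IE} for $(b,q_V)$, and gives \eqref{IE1} when $B(0)>L$. Finally, \eqref{EEP} and the Markov property make $Y+A^b$ a martingale. Hence $A^b=\Lambda$ is non-decreasing, and so is its singular part. By \eqref{lt}, $k^{b,q_V}\ge0$ almost everywhere. Together with $q_V\ge-1$, this is \eqref{adm}.
\end{proof}

\begin{proof}[Proof of uniqueness]
Let $(c,q)$ solve \eqref{IE}, with $c:[0,T)\to(0,K]$ continuous. Assume that either
\[
\text{(a) \eqref{adm} holds,}\qquad\text{or}\qquad\text{(b) $c$ is non-decreasing and $q=q_V$.}
\]
Equation \eqref{IE1} for $c\ge L$ is \eqref{IE} with $q\equiv-1$, so it falls under (a). Write $k$, $A^c$ and $U$ for $k^{c,q}$, $A^{c,q}$ and $U^{c,q}$. In both cases $-1\le k\le\kappa$ almost everywhere. By \eqref{lt}, null sets of times play no role.

The term $\E_xA^c_{T-t}$ is an integral over $s\in(t,T)$. Its integrand is continuous in $(t,x)$ for $t<s$, and is at most $C(s-t)^{-1/2}(T-s)^{-1/2}$ in absolute value. So $U$ is bounded and, by uniform integrability, continuous for $t<T$. The strong Markov property gives
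\begin{equation}\label{mart}
U(t,x)=\E_x\big[e^{-r\tau}U(t+\tau,X_\tau)+A^c_\tau\big]\qquad\text{for all stopping times }\tau\le T-t .
\end{equation}
The same identity holds for $V$ and $A^b$. Put $\Delta=V-U$, and note that $\Delta(T,\cdot)=0$.

\emph{Step 1: $U=G$ below $c$, and $\Delta\ge0$.} Let $\tau$ be the first time the path meets $c$, capped at $T-t$. By \eqref{IE}, $U=G$ at time $\tau$. If $x\le c(t)$, then $A^c_\tau=A_\tau$ and $l^K_\tau=0$, so \eqref{mart} and \eqref{dec} give $U(t,x)=G(t,x)$. If $x>c(t)$, then $A^c_\tau=0$, so $U(t,x)=\E_xR_\tau\le V(t,x)$.

\emph{Step 2: $\Delta=0$ on $\cD$.} Start at $(0,x)$ with $x<b(0)\wedge c(0)$, where $\Delta=0$ by Step 1. Fix $s\in(0,T)$, and let $\tau$ be the first time the path meets $b$, capped at $s$. Before $\tau$ we have $dA^b=dA\ge dA^c$. Hence
\[
0=\Delta(0,x)\ge\E_x\big[e^{-r\tau}\Delta(\tau,X_\tau)\big].
\]
Let $y<b(s)$. With positive probability, $X$ stays below $b$ on $[0,s]$ and ends in any prescribed neighbourhood of $y$. As $\Delta$ is continuous and non-negative, $\Delta(s,y)=0$. By continuity, $\Delta=0$ on all of $\cD$.

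\emph{Step 3: if $t_0\le t_b$ and $k\ge0$ almost everywhere on $[t_0,t_b)$, then $U=V$ and $c=b$ from time $t_0$ on.} Let $(t,x)\in\cC$ with $t\ge t_0$. Before $\tau_\cD$, the process $A^b$ vanishes, and $X$ can visit $L$ only at calendar times earlier than $t_b$. So $A^c_{\tau_\cD}\ge0$, and Step 2 gives
\[
0\le\Delta(t,x)=-\E_xA^c_{\tau_\cD}\le0 .
\]
Thus $U=V$ for $t\ge t_0$. For a path started at time $t_0$, the process $A^b-A^c$ is then a continuous martingale of finite variation, so it vanishes. Its absolutely continuous and singular parts vanish separately. Now $f>0$ for $x\in(0,K)\setminus\{L\}$, and $X_u$ has a positive density. The first part therefore gives $c=b$ almost everywhere on $[t_0,T)$, hence everywhere there. The second part and \eqref{lt} give $q=q_V$ almost everywhere on $\{b=L\}\cap[t_0,T)$.

In case (a) we have $k\ge0$, and the choice $t_0=0$ completes the proof.

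\emph{Step 4: case (b).} Step 3 with $t_0=t_b$ gives $U=V$ and $c=b$ from time $t_b$ on. We may assume $t_b>0$, so that $c(t_b)=b(t_b)=L$. It suffices to show that $c<L$ on $[0,t_b)$, for then $k=0$ there and Step 3 applies with $t_0=0$.

Suppose not. By monotonicity, $c\equiv L$ on $[t,t_b]$ for some $t<t_b$. The function $m=m_L$ is positive and non-increasing on $[t,t_b)$, with $m(t_b)=0$. So $rm-m'>0$ on $[t,t_b)$. Apply Lemma \ref{glue} with $\ell=x=L$, and let $\delta$ increase to $\delta_0=t_b-t$. We have $\Psi^L(t,L)=V(t,L)$ and $\Psi^L(t_b,\cdot)=V(t_b,\cdot)=U(t_b,\cdot)$. Since $q=q_V$, we obtain
\[
V(t,L)=\E_L\big[e^{-r\delta_0}U(t_b,X_{\delta_0})+A^c_{\delta_0}\big]+\int_0^{\delta_0}e^{-ru}(rm-m')(t+u)\,\PP_L(X_u<L)\,du .
\]
By \eqref{mart} and \eqref{IE}, the expectation equals $U(t,L)=K-L$. As $\PP_L(X_u<L)<1$, it follows that
\[
m(t)<\int_0^{\delta_0}e^{-ru}(rm-m')(t+u)\,du=m(t),
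\]
a contradiction.
\end{proof}

\appendix
\section{Auxiliary Results}\label{app}

\subsection{Proof for Section \ref{sZ}}\label{appZ}
\begin{proof}[Proof of Lemma \ref{ratio}]
For $x<L$ and $a_x=\log(L/x)$, the passage time from $x$ to $L$ has the possibly defective density
\[
g_x(s)=\frac{a_x}{\sigma\sqrt{2\pi s^3}}\exp\Big(-\frac{(a_x-(r-\sigma^2/2)s)^2}{2\sigma^2s}\Big),
\qquad\text{and}\qquad Z(t,x)=\int_0^{T-t}g_x(s)\,ds .
\]

(i) For $x<y<L$, the ratio $g_x/g_y$ is a positive constant times $\exp(-(a_x^2-a_y^2)/(2\sigma^2s))$, which increases in $s$. The ratio $Z(t,x)/Z(t,y)$ is the average of $g_x/g_y$ over $(0,T-t)$ with weight $g_y$. It is therefore non-increasing in $t$. Take logarithms and let $y\downarrow x$.

(ii) Let $0<\lambda<1$ and $x<L$. To reach $L$ from $\lambda x$, the process must first reach $\lambda L$. By scaling, this takes a time with density $g_x$. The strong Markov property gives
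\[
\frac{Z(t,\lambda x)}{Z(t,x)}=\int_0^{T-t}g_{\lambda L}(s)\,\frac{Z(t+s,x)}{Z(t,x)}\,ds .
\]
By (i), the integrand is non-decreasing in $x$. Taking the logarithmic derivative of the left side, we find that $xZ_x/Z$ is non-increasing on $(0,L)$. Hence
\[
\frac{xG_x}{G}=\frac{xZ_x}{Z}-\frac{x}{K-x}
\]
is strictly decreasing on $(0,L)$. Also $G(t,0+)=0$, and $G(t,x)=(K-x)^+$ for $x\ge L$. So $G(t,\cdot)$ increases strictly up to a point $x^*(t)\in(0,L]$ and decreases strictly from there to $K$.

For small $\varepsilon>0$, the inequalities $G(s,x^*(t))>G(s,x^*(t)\pm\varepsilon)$ hold at $s=t$, and hence for $s$ near $t$. They force $|x^*(s)-x^*(t)|<\varepsilon$, which proves continuity.
\end{proof}

\subsection{Proof for Section \ref{sF}}\label{appV}
\begin{proof}[Proof of Lemma \ref{basic}]
For $u\in[0,T]$, put $v=u\wedge(T-t)$ and $R^{t,x}_u=e^{-rv}G(t+v,X^x_v)$. Then $V(t,x)=\sup_{\tau\le T}\E R^{t,x}_\tau$, so
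\[
|V(t',x')-V(t,x)|\le\E\sup_{u\le T}\big|R^{t',x'}_u-R^{t,x}_u\big| .
\]
If $(t,x)\ne(T,L)$, the path $u\mapsto(t+v,X^x_v)$ almost surely has a compact range that avoids the only discontinuity of $G$. The corresponding paths from $(t',x')$ converge to it uniformly as $(t',x')\to(t,x)$. So the supremum tends to zero almost surely, and bounded convergence gives continuity.

We have $V\le K$ because $G\le K$, and waiting until maturity shows that $V>0$ for $t<T$. Increasing $t$ lowers the gain and shortens the horizon, so $V$ is non-increasing in $t$. Finally, for $x<y$,
\[
G(s,y)\ge(K-y)^+Z(s,x)\ge G(s,x)-(y-x).
\]
Apply this to $X^x_\tau<X^y_\tau$ and use $\E[e^{-r\tau}(X^y_\tau-X^x_\tau)]=y-x$. This gives $V(t,y)\ge V(t,x)-(y-x)$.
\end{proof}

\end{document}
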